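**Letter**

Claude

*Autonomous unpublished manuscript*

# Nash Equilibrium Seeking in Strongly Monotone Games Over Random Digraphs Without Waiting for the Slowest Player

Dear Editor,

This letter studies how fast $N$ players can find the Nash equilibrium (NE) of a game over random directed graphs, when the pseudo-gradient is strongly monotone and Lipschitz with condition number $\kappa$. One player collects the updates. Suppose that, given the network history up to $L$ rounds earlier, each individual round trip from this player exceeds $H$ rounds with probability at most $\delta\le 1/2500$. We give a fixed-step algorithm, tuned to these parameters, that converges linearly in mean square and almost surely, with time constant $O(\kappa H+L+\kappa\sqrt{\delta}L)$. For independent and identically distributed (i.i.d.) graphs this is $O(\kappa T)$, where $T$ is the largest mean delivery time between two players. For every such law and every $\kappa\ge2$, no gradient-based algorithm has a dimension-free guarantee of better order. On a network with rare long outages, the rate is polynomially better than any dimension-free guarantee that holds realization by realization.

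In distributed NE seeking, a player learns the other strategies only through messages from its neighbors. Random communication was first handled with diminishing step-sizes, as in the gossip schemes of [2], [3]. Our starting point is the theorem of Ma, Qiu, Yu, and Lan [1], which states almost sure convergence at the rate $O(k^{-p})$, $p<1/2$, for i.i.d. doubly stochastic weights. They leave unbalanced graphs and linear convergence with a fixed step-size to future work.

Linear rates are available for deterministic networks. Fixed undirected graphs were treated in [4], balanced graphs that are strongly connected in every round in [5], and time-varying row-stochastic weights in [6]. The rates in [4], [5] deteriorate as $N$ grows. For a fixed undirected graph, [7] obtains a time constant quadratic in a condition number formed from the players' individual Lipschitz constants. With full information, linear dependence on $\kappa$ is attainable; see [8], which also treats blocks sampled by the algorithm itself. Communication costs of distributed saddle problems are studied in [9], and lower bounds based on network distances appear in [10], [11] for optimization. To our knowledge, the optimal order for NE seeking over random graphs has not been determined.

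We make three contributions. First, we replace the sublinear rate of [1] by a linear one, while allowing directed, unbalanced and temporally dependent graphs (Theorem 1). Second, we prove a matching lower bound for each i.i.d. law, valid for randomized algorithms with messages of unlimited length (Theorem 2). Third, we exhibit a random network on which, for $\kappa\ge\sqrt N$, the optimal time constant has order $\kappa$, although the worst case over games on every realization has order at least $\kappa\sqrt N$ (Theorem 3). Thus Theorem 1 cannot be obtained by applying a dimension-free result for deterministic time-varying graphs to each realization.

**Problem formulation:** Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. Player $i$ solves

$$\min_{x_i\in\mathcal X_i}J_i(x_i,x_{-i}),\qquad \mathcal X_i\subset\mathbb R^{n_i}.\tag{1}$$

Put $n=\sum_i n_i$ and $\mathcal X=\prod_i\mathcal X_i$. For $v\in\mathbb R^n$ and $A\subset\mathcal V$, the vector $v_A$ consists of the blocks $v_i$, $i\in A$. Projection onto a set $C$ is written $P_C$.

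*Definition 1:* A point $x^*\in\mathcal X$ is an NE if each $x_i^*$ solves (1) when $x_{-i}=x_{-i}^*$.

*Assumption 1:* Each $\mathcal X_i$ is nonempty, closed and convex. Each $J_i(\cdot,x_{-i})$ is convex and continuously differentiable.

*Assumption 2:* The map $F=\mathrm{col}(\nabla_iJ_i)$ is $\mu$-strongly monotone and $\theta_0$-Lipschitz on $\mathbb R^n$, with $\mu>0$. We write $\kappa=\theta_0/\mu$.

A continuous, strongly monotone map $G$ admits exactly one $s\in\mathcal X$ with $\langle G(s),x-s\rangle\ge0$ for all $x\in\mathcal X$ [18, Theorem 2.3.3]. For $G=F$, this point is the unique NE $x^*$ [18, Proposition 1.4.2].

Round $k$ runs from time $k$ to time $k+1$ and uses a random digraph $\mathcal G_k=(\mathcal V,\mathcal E_k)$. Player $i$ receives the broadcast of player $j$ when $(j,i)\in\mathcal E_k$. Senders are not told who received them. Let $\mathcal F_k=\sigma(\mathcal G_0,\dots,\mathcal G_{k-1})$.

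The *delivery time* $\tau_{ji}(k)$ is the number of rounds needed for a message held by $j$ at time $k$ to reach $i$, if everyone stores and relays it. In particular, $\tau_{ii}(k)=0$. Since messages can wait, $k+\tau_{ji}(k)$ is nondecreasing in $k$. The round-trip time from player 1 to player $i$ is

$$R_i(k)=\tau_{1i}(k)+\tau_{i1}\big(k+\tau_{1i}(k)\big).$$

*Assumption 3:* There are integers $H\ge1$, $L\ge0$ and a number $0<\delta\le1/2500$ such that, almost surely,

$$\mathbb P\{R_i(k')>H\mid\mathcal F_k\}\le\delta\qquad\text{for all } i\in\mathcal V,\ k\ge0,\ k'\ge k+L.\tag{2}$$

*Remark 1:* Condition (2) concerns one player and one round trip at a time. Failures may be correlated across players and over time, and it is allowed that some player is unreachable in every round.

*Problem 1:* Player $i$ keeps an estimate $x^i(k)\in\mathbb R^n$ whose block $x^i_i(k)\in\mathcal X_i$ is its strategy. Drive all estimates and the profile $x(k)=\mathrm{col}(x_i^i(k))$ to $x^*$ as fast as possible. A mean-square error bound $C\exp(-k/\mathcal T)$ is said to have *time constant* $\mathcal T$.

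The first lemma shows that Assumption 3 covers the networks of [1].

*Lemma 1:* Let the graphs be i.i.d., and put $T=\max_{i,j}\mathbb E\,\tau_{ji}(0)$.

1) $T<\infty$ if and only if the links of positive probability form a strongly connected digraph. In that case, Assumption 3 holds with $L=0$, $\delta=1/2500$ and $H=8\lfloor2eT\rfloor\le44T$.

2) Suppose, as in [1], that the graphs carry i.i.d. doubly stochastic weights $W_k$ and that $\mathbb E\{W_k^TW_k\}-1_N1_N^T/N$ has spectral radius $\rho<1$. Then $T\le2(1+\ln N)/(1-\rho)$.

*Proof:* 1) A message can follow a fixed path of positive-probability links, waiting a geometric time at each. Without such a path, it almost surely never arrives. This proves the equivalence.

By the strong Markov property, $\mathbb E R_i(k)\le2T$. With $H_0=\lfloor2eT\rfloor$, Markov's inequality gives $\mathbb P\{R_i(k)>H_0\}\le1/e$. Since $k+R_i(k)$ is nondecreasing, $R_i(k)>8H_0$ implies $R_i(k+jH_0)>H_0$ for $j=0,\dots,7$. These eight events depend on disjoint sets of rounds, none earlier than round $k$. Their joint probability given $\mathcal F_k$ is therefore at most $e^{-8}<1/2500$.

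2) Let $v_k=W_{k-1}\cdots W_0\mathbf e_j-1_N/N$, where $\mathbf e_j$ is a standard basis vector. Then $v_k\perp1_N$ and $v_{k+1}=W_kv_k$, so $\mathbb E\|v_k\|^2\le\rho^k$. If $\tau_{ji}(0)>k$, the $i$th entry of $v_k$ is $-1/N$. Hence $\mathbb P\{\tau_{ji}(0)>k\}\le\min\{1,N^2\rho^k\}$. Summing over $k$ gives $T\le\lceil2\ln N/(1-\rho)\rceil+1/(1-\rho)$, which implies the claim. ■

**Main results:** The algorithm takes inexact proximal steps. It predicts the outcome of each step and substitutes the prediction for every reply that is late. Its parameters are

$$\alpha=\frac1{4\theta_0},\qquad m=\Big\lfloor\min\Big\{\kappa,\frac1{50\sqrt\delta}\Big\}\Big\rfloor\ge1,\qquad \nu=\frac{\theta_0}{m}.\tag{3}$$

Communication is organized in polls of $H$ rounds. To start $\mathrm{Poll}(z,\xi,u)$, player 1 gives the request $(z,\xi,u)$ a new serial number. When any player $i$, including player 1, obtains a request newer than those it has seen, it sets $x^i=(P_{\mathcal X_i}[z_i],z_{-i})$ and computes the reply

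$$P_{\mathcal X_i}\big[\xi_i-\alpha\big(\nabla_iJ_i(u)+\nu(u_i-z_i)\big)\big].$$

In every round, each player broadcasts its newest request together with all replies to that request that it holds. Player $i$ is *late* if its reply has not reached player 1 when the poll ends. For a poll started at time $k$, this is the event $R_i(k)>H$.

---

**Algorithm 1** Proximal Extragradient With Fallback

1. **Initialization:** choose deterministic $x^i(0)$ with $x_i^i(0)\in\mathcal X_i$. Set $z^0=y^0=x^1(0)$.
2. **For** each phase $r=0,1,\dots$, player 1 performs Steps 3–5.
3. Wait $L$ rounds and set $\xi=y^r$.
4. **Repeat** $40m$ times:
   - Run $\mathrm{Poll}(z^r,\xi,\xi)$. Set $u_i=y_i^r$ if $i$ is late, and let $u_i$ be its reply otherwise.
   - Run $\mathrm{Poll}(z^r,\xi,u)$. Set $\xi_i=y_i^r$ if $i$ was late in either of these two polls, and let $\xi_i$ be its second reply otherwise.
5. Set $z^{r+1}=\xi$ and $y^{r+1}=2z^{r+1}-z^r$.

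---

*Remark 2:* Player 1 need not be adjacent to the others, and it needs neither their costs nor their strategy sets. A message contains at most $4n$ reals, $N$ flags and a serial number. We use the proximal point method [12], the extragradient method [13], warm-started inner loops as in [14], the reflection $2z^{r+1}-z^r$ of [15], and a collecting node as in [10], [11]. Pausing to weaken dependence is a known device for Markovian data [16]. The new element is the fallback rule and its analysis: the damage caused by late players is bounded through a vector that is fixed before the pause.

A phase lasts $\Lambda=L+80mH$ rounds. The vectors $z^r,y^r$ are $\mathcal F_{r\Lambda}$-measurable and take finitely many values. Let $S(z)\in\mathcal X$ be the unique point with

$$\langle F(S(z))+\nu(S(z)-z),\,x-S(z)\rangle\ge0\qquad\forall x\in\mathcal X.\tag{4}$$

Note that $S(x^*)=x^*$. Define the exact displacement and the prediction error by

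$$g^r=S(z^r)-z^r,\qquad w^r=y^r-S(z^r).$$

*Lemma 2:* Under Assumptions 1–3,

$$\mathbb E\{\|z^{r+1}-S(z^r)\|^2\mid\mathcal F_{r\Lambda}\}\le\tfrac1{30}\|w^r\|^2.$$

*Proof:* Write $s=S(z^r)$, $w=w^r$ and $G(x)=F(x)+\nu(x-z^r)$. By (3), $\alpha G$ is $\frac12$-Lipschitz and $b$-strongly monotone, where $b=1/(4m)\le\frac14$.

Consider one repetition of Step 4, taking $\xi$ to $\xi^+$. Let $M$ be the set of players late in the first poll, and let $M'\supset M$ be the set of those late in either poll. Put $A=\mathcal V\setminus M$ and $\bar\xi=P_{\mathcal X}[\xi-\alpha G(u)]$.

If $C$ is closed and convex, $p=P_C[v-\gamma]$ and $c\in C$, then

$$\|p-c\|^2\le\|v-c\|^2-\|v-p\|^2+2\langle\gamma,c-p\rangle.$$

For $i\in A$, apply this with $v=\xi_i$, first to $(p,c)=(\bar\xi_i,s_i)$ and then to $(p,c)=(u_i,\bar\xi_i)$. Adding gives

$$\begin{aligned}\|\bar\xi_i-s_i\|^2\le{}&\|\xi_i-s_i\|^2-\|\xi_i-u_i\|^2-\|\bar\xi_i-u_i\|^2\\&+2\alpha\langle G_i(\xi)-G_i(u),\bar\xi_i-u_i\rangle-2\alpha\langle G_i(u),u_i-s_i\rangle\\ \le{}&\|\xi_i-s_i\|^2-\|\xi_i-u_i\|^2+\alpha^2\|G_i(\xi)-G_i(u)\|^2\\&-2\alpha\langle G_i(u)-G_i(s),u_i-s_i\rangle.\end{aligned}\tag{5}$$

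The last step uses Young's inequality and $\langle G_i(s),u_i-s_i\rangle\ge0$, which follows from (4) because $u_i\in\mathcal X_i$.

The fallback rule gives $(u-s)_M=w_M$. Consequently,

$$\begin{aligned}-2\alpha\sum_{i\in A}\langle G_i(u)-G_i(s),u_i-s_i\rangle&\le-2b\|u-s\|^2+\|u-s\|\,\|w_M\|\\&\le-b\|u-s\|^2+m\|w_M\|^2,\end{aligned}\tag{6}$$

and also

$$0\le\|(\xi-s)_M\|^2+\|w_M\|^2-\tfrac12\|(\xi-u)_M\|^2.\tag{7}$$

Sum (5) over $A$, insert (6) and $\alpha^2\|G(\xi)-G(u)\|^2\le\frac14\|\xi-u\|^2$, and add (7). The result is

$$\|(\bar\xi-s)_A\|^2\le\|\xi-s\|^2-\tfrac14\|\xi-u\|^2-b\|u-s\|^2+(m+1)\|w_M\|^2.$$

Since $b\le\frac14$, we have $\frac14\|\xi-u\|^2+b\|u-s\|^2\ge\frac b2\|\xi-s\|^2$. Moreover, $\|\xi^+-s\|^2\le\|(\bar\xi-s)_A\|^2+\|w_{M'}\|^2$. Thus, for every pattern of late players,

$$\|\xi^+-s\|^2\le\Big(1-\frac1{8m}\Big)\|\xi-s\|^2+3m\|w_{M'}\|^2.\tag{8}$$

The vector $w$ is $\mathcal F_{r\Lambda}$-measurable, and the polls of phase $r$ start at deterministic times no earlier than $r\Lambda+L$. By (2),

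$$\mathbb E\{\|w_{M'}\|^2\mid\mathcal F_{r\Lambda}\}=\sum_i\|w_i\|^2\,\mathbb P\{i\in M'\mid\mathcal F_{r\Lambda}\}\le2\delta\|w\|^2.$$

Initially $\xi-s=w$. Iterating (8) $40m$ times bounds the required expectation by $(e^{-5}+48m^2\delta)\|w\|^2$. This factor is below $1/30$ because $m^2\delta\le1/2500$. ■

The next lemma shows that this fixed relative accuracy suffices, however large $\kappa$ is.

*Lemma 3:* Let $a=\mu/\nu=m/\kappa\in(0,1]$ and $\lambda=1/(1+a)$. Under Assumptions 1–3,

$$\mathbb E\|z^r-x^*\|^2\le\tfrac{14}3\kappa^2\lambda^r\|z^0-x^*\|^2.$$

*Proof:* Put $g(z)=S(z)-z$. Test (4) for $z$ at $S(z')$, test it for $z'$ at $S(z)$, and add. Strong monotonicity yields

$$\langle g(z')-g(z),S(z')-S(z)\rangle\le-a\|S(z')-S(z)\|^2.\tag{9}$$

Taking $z'=x^*$ gives $\langle g(z),S(z)-x^*\rangle\le0$ and $\|S(z)-x^*\|\le\|g(z)\|/a$. As $z-x^*=S(z)-x^*-g(z)$ and $1+1/a\le2\kappa$, we get

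$$\|g(z)\|\le\|z-x^*\|\le2\kappa\|g(z)\|.\tag{10}$$

Let $v=z^{r+1}-S(z^r)$ and $d=g^{r+1}-g^r$. The definitions and Step 5 give

$$S(z^{r+1})-S(z^r)=g^{r+1}+v,\qquad w^{r+1}=v-d.$$

By (9),

$$\|g^{r+1}\|^2-\|g^r\|^2=2\langle d,g^{r+1}\rangle-\|d\|^2\le-2\langle d,v\rangle-\|d\|^2-2a\|g^{r+1}+v\|^2.$$

Now use the inequality $2\|g^{r+1}+v\|^2\ge\|g^{r+1}\|^2-2\|v\|^2$ and the identity

$$-2\langle d,v\rangle-\|d\|^2=3\|v\|^2-\tfrac13\|v-d\|^2-\tfrac23\|2v+d\|^2.$$

Since $a\le1$, they give

$$(1+a)\|g^{r+1}\|^2+\tfrac13\|w^{r+1}\|^2\le\|g^r\|^2+5\|v\|^2.\tag{11}$$

Set $V_r=\|g^r\|^2+\frac16\|w^r\|^2$. The left side of (11) is at least $(1+a)V_{r+1}$. By Lemma 2, the conditional expectation of the right side given $\mathcal F_{r\Lambda}$ is at most $V_r$. Hence $\mathbb EV_r\le\lambda^rV_0$. Finally, $w^0=-g^0$, so $V_0=\frac76\|g^0\|^2$, and (10) completes the proof. ■

We can now state the main theorem. Let $\Delta$ be the largest of the numbers $\|x(0)-x^*\|$ and $\|x^i(0)-x^*\|$, $i\in\mathcal V$.

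*Theorem 1:* Under Assumptions 1–3, Algorithm 1 satisfies, for all $k\ge0$,

$$\mathbb E\|x(k)-x^*\|^2\le30\kappa^2\Delta^2e^{-k/\mathcal T},\qquad \mathcal T=160\kappa H+4L+200\kappa\sqrt\delta\,L,\tag{12}$$

and

$$\limsup_{k\to\infty}\frac1k\ln\|x(k)-x^*\|^2\le-\frac1{\mathcal T}\quad\text{almost surely}.\tag{13}$$

Both bounds also hold with any estimate $x^i(k)$ in place of $x(k)$. For i.i.d. graphs with $T<\infty$, the parameters of Lemma 1 give $\mathcal T\le7040\,\kappa T$.

*Proof:* Let $r\Lambda\le k<(r+1)\Lambda$. At time $k$, the estimate of player $i$ comes from some $z^t$ with $t\le r$. We use $t=-1$ to mean that it still holds its initial estimate.

The index can equal $t$ only if $i$ was late in the first poll of each of the phases $t+1,\dots,r-1$. By (2) and successive conditioning, this has probability at most $\delta^{(r-1-t)_+}$ given $\mathcal F_{(t+1)\Lambda}$. The vector $z^t$ is measurable with respect to this $\sigma$-field, and projection onto $\mathcal X_i$ does not increase the distance to $x_i^*$. Therefore

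$$\mathbb E\|x_i^i(k)-x_i^*\|^2\le\delta^r\|x_i^i(0)-x_i^*\|^2+\sum_{t=0}^r\delta^{(r-1-t)_+}\,\mathbb E\|z_i^t-x_i^*\|^2.$$

Sum over $i$, and use Lemma 3 and $\lambda\ge\frac12$:

$$\mathbb E\|x(k)-x^*\|^2\le\tfrac{14}3\kappa^2\Delta^2\Big(\lambda^r+\frac{\lambda^{r-1}}{1-2\delta}\Big)\le30\kappa^2\Delta^2\lambda^{r+1}.$$

The same argument, applied to the whole vector $x^i(k)$ for a fixed $i$, gives the same bound for that estimate.

Next, $\lambda\le e^{-a/2}$ and $r+1>k/\Lambda$. By (3), $\kappa/m\le2\max\{1,50\kappa\sqrt\delta\}$, so

$$2\Lambda/a=160\kappa H+2\kappa L/m\le\mathcal T.$$

This proves (12). For each $\gamma<1/\mathcal T$, the series $\sum_ke^{\gamma k}\|x(k)-x^*\|^2$ has finite expectation and hence converges almost surely. Letting $\gamma\uparrow1/\mathcal T$ along a sequence proves (13), and likewise for the estimates. ■

*Remark 3:* By Lemma 1, Theorem 1 applies under the hypotheses of [1, Theorem 1], where it gives the time constant $O(\kappa\ln N/(1-\rho))$. It achieves both extensions proposed in [1]. It does so with a new algorithm and makes no claim about the iteration analyzed there.

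We turn to lower bounds.

*Definition 2:* In a *gradient-based algorithm*, at each time every player evaluates its own partial gradient at up to $Q$ adaptively chosen points of $\mathbb R^n$, selects a strategy, and broadcasts a message of any length. Here $Q$ is any finite number that does not depend on the dimensions $n_i$. A player's choices are measurable functions of a shared random seed, the answers and messages it has received, and public data. The public data may include $\mu$, $\theta_0$, the strategy sets and the entire graph sequence, but not the cost functions.

Algorithm 1 belongs to this class. The construction below distributes a chain among the nodes, as in [10], and hides its links in random directions, as in [17]. From now on, let $\kappa\ge2$ and put

$$q=\frac{\kappa-1}{\kappa+1},\qquad c_0=\frac{3^{-10}}4.$$

Then $q\ge\frac13$ and $\ln(1/q)\le2/(\kappa-1)\le4/\kappa$.

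*Lemma 4:* Fix a gradient-based algorithm, a time $k$, and players $i_1,\dots,i_{2k+2}$ with $i_l\ne i_{l+1}$. There is a finite family of games satisfying Assumptions 1 and 2, with compact strategy sets and a common value of $\|x^*\|>0$, that has the following property. For any deterministic graph sequence, define

$$t_1=0,\qquad t_{l+1}=t_l+\tau_{i_li_{l+1}}(t_l),\qquad h=\#\{l:t_l\le k\},$$

where infinite times are allowed. Then, averaging over the seed and a uniformly drawn game of the family,

$$\mathbb E\|x(k)-x^*\|^2\ge\tfrac14q^{4h+2}\|x^*\|^2.\tag{14}$$

*Proof:* Give each player $2k+2$ blocks in $\mathbb R^D$, with all coordinates restricted to $[-1,1]$. The integer $D$ is chosen below. Let $\chi_l$ denote block $l$ of player $i_l$. Draw $p_1,\dots,p_{2k+2}$ independently and uniformly from $\{1,\dots,D\}$, and put $\zeta_l=q^{2l-2}\mathbf e_{p_l}$. Define

$$\phi_1=\zeta_1,\qquad \phi_{l+1}(x)=q\,\big(q\|\zeta_l\|-\|\chi_l-\zeta_l\|\big)_+\,\mathbf e_{p_{l+1}}.$$

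Let $\Phi(x)$ have $\phi_l$ in block $l$ of player $i_l$, and zero in all other blocks. The map $\Phi$ is $q$-Lipschitz, and $\Phi_i$ does not depend on $x_i$. Take

$$J_i(x)=\tfrac{\theta_0+\mu}4\|x_i-\Phi_i(x)\|^2,\qquad\text{so that}\qquad F(x)=\tfrac{\theta_0+\mu}2\big(x-\Phi(x)\big).$$

This map is $\mu$-strongly monotone and $\theta_0$-Lipschitz. It vanishes at the feasible point with $\chi_l=\zeta_l$ for all $l$ and all other blocks zero, which is therefore $x^*$.

Let $B_l$ be the open ball with center $\zeta_l$ and radius $q\|\zeta_l\|$. Then $\phi_{l+1}=0$ whenever $\chi_l\notin B_l$. If $v\in B_l$, then

$$2\langle v,\zeta_l\rangle>\|v\|^2+(1-q^2)\|\zeta_l\|^2\ge2\sqrt{1-q^2}\,\|v\|\,\|\zeta_l\|,$$

so $v_{p_l}^2>(1-q^2)\|v\|^2$. At most $1/(1-q^2)$ coordinates of $v$ can satisfy this. Hence a vector independent of $p_l$ lies in $B_l$ with probability at most $\eta=1/(D(1-q^2))$.

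Consider a censored run in which, for each $l\ge2$, the queries of player $i_l$ before time $t_l$ are answered with $\phi_l$ replaced by zero. In this run, $p_l$ enters only the answers to $i_l$ from time $t_l$ on and the answers to $i_{l+1}$ from time $t_{l+1}$ on. By induction on time, everything that player $j$ sees before time $t_l+\tau_{i_lj}(t_l)$ is a function of the seed and the indices other than $p_l$. Each of the following events therefore has probability at most $\eta$:

- a given query of $i_{l+1}$, made by time $k$ and before time $t_{l+1}$, has $\chi_l\in B_l$;
- for a given $l>h$, the strategy of $i_l$ at time $k$ has $\chi_l\in B_l$.

There are at most $(2k+2)(Q(k+1)+1)$ such events. Choose $D$ so that this number times $\eta$ is at most $\frac12$. This choice does not depend on the graphs.

With probability at least $\frac12$, none of the events occurs. All censored answers up to time $k$ are then correct, so the true run coincides with the censored one. Since $h\le k+1$, in that case

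$$\|x(k)-x^*\|^2\ge q^2\sum_{l=h+1}^{2k+2}q^{4l-4}\ge q^{4h+2}\sum_{l=1}^{k+1}q^{4l-4}\ge\tfrac12q^{4h+2}\|x^*\|^2.$$

This proves (14). ■

*Theorem 2:* Let $\kappa\ge2$, and let the graphs be i.i.d. with any law for which $T<\infty$. For every gradient-based algorithm and every $k$, there is a game satisfying Assumptions 1 and 2, with compact strategy sets and not depending on the realized graphs, such that

$$\mathbb E\|x(k)-x^*\|^2\ge c_0\exp\Big(-\frac{32k}{\kappa T}\Big)\|x^*\|^2>0.$$

*Proof:* Choose $i\ne j$ with $\mathbb E\,\tau_{ij}(0)=T$, and apply Lemma 4 to the sequence $i,j,i,j,\dots$. Successive round trips from $i$ to $j$ and back have i.i.d. durations, with a finite mean $\bar R\ge T$. Let $U$ be the number completed by time $k$. Then $h\le2U+2$.

We use a classical renewal argument (see [19]). By Wald's identity, trip $U+1$ ends at mean time $(\mathbb EU+1)\bar R$. It starts by time $k$, so it ends no later than a trip started at time $k$, whose mean ending time is $k+\bar R$. Hence $\mathbb EU\le k/T$. Jensen's inequality gives

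$$\tfrac14\mathbb E\,q^{4h+2}\ge\tfrac14q^{8k/T+10}\ge c_0e^{-32k/(\kappa T)}.$$

Average (14) over the graphs. Some member of the family has expected error at least the family average, and it is the required game. ■

*Remark 4:* Start all estimates at zero, so that $\Delta=\|x^*\|$, and let $\varepsilon\le\min\{c_0^2,1/\kappa\}$. For each i.i.d. law with $T<\infty$, Theorems 1 and 2 show that $\Theta(\kappa T\ln(1/\varepsilon))$ rounds are necessary and sufficient to guarantee relative mean-square error $\varepsilon$. The implied constants are absolute. The dimension of the hard game grows with $k$ and $Q$, so this optimality concerns guarantees that hold in all dimensions.

For the last result, let $N=L^2$ with $L\ge100$, and divide time into blocks of $L$ rounds. In each block, one player is isolated and the others form a complete graph. The isolated player is drawn uniformly from $\mathcal V$, independently for each block.

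*Theorem 3:* On this network, the following statements hold for games satisfying Assumptions 1 and 2 with $\kappa\ge2$.

1) For every game, Algorithm 1 satisfies (12) and (13) with $\mathcal T=720\kappa+4\sqrt N$.

2) For every gradient-based algorithm and every $k$, some game not depending on the realized graphs has $\mathbb E\|x(k)-x^*\|^2\ge c_0e^{-16k/\kappa}\|x^*\|^2>0$.

3) For every gradient-based algorithm, every $k$ and **every** realization of the graphs, some game has

$$\mathbb E\|x(k)-x^*\|^2\ge c_0\exp\Big(-\frac{16k}{\kappa\sqrt N}\Big)\|x^*\|^2>0,$$

where the expectation is over the seed only.

*Proof:* 1) We have $R_i(k')\le2$ unless player 1 or player $i$ is isolated in round $k'$ or $k'+1$. For $k'\ge k+L$, the blocks containing these rounds are independent of $\mathcal F_k$. Thus Assumption 3 holds with $H=2$ and $\delta=4/N\le1/2500$, and Theorem 1 applies.

2) Apply Lemma 4 to the sequence $1,2,1,2,\dots$, use $h\le k+1$, and average over the graphs as before.

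3) Fix the realization and set $i_1=1$. Given $i_l$ and a finite $t_l$, let $i_{l+1}$ be the player isolated in round $t_l$. If that player is $i_l$, or if $t_l=\infty$, take any $i_{l+1}\ne i_l$. For finite $t_l$, either the sender or the receiver is isolated until the current block ends. Hence $t_l\ge(l-1)L$ for all $l$, and $h\le k/L+1$. Now (14) gives the claim. ■

*Remark 5:* For $\kappa\ge\sqrt N$, parts 1) and 2) show that the optimal time constant has order $\kappa$, as on a complete graph that never fails. By part 3), a bound that holds for all games along a given realization is worse by a factor of order at least $\sqrt N$. The difference arises because a game fixed in advance cannot place its chain on the players that will be isolated.

**Numerical example:** We evaluate (12) on a star centered at player 1, with independent bidirectional links. The figures are proved bounds rather than simulation results, and the constants have not been optimized.

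First, let each link be active with probability $1/2$, independently in each round. Then $T\le4$, so $H=168$ is admissible and $\mathcal T=26880\kappa$ for every $N$. In contrast, one exchange that waits for all players takes on the order of $\ln N$ rounds on average.

Second, let each link be a two-state Markov chain with mean outage length $100$ and stationary outage probability $10^{-6}$. Take $L=1382$. From any state, the link is down $L$ or more rounds later with probability at most $10^{-6}+e^{-L/100}\le2\times10^{-6}$. Assumption 3 therefore holds with $H=2$ and $\delta=4\times10^{-6}$, and $\mathcal T\le873\kappa+5528$. This remains true when $N$ is so large that some link is down in almost every round. For links that never fail, (12) gives $320\kappa$.

**Conclusion:** For strongly monotone Lipschitz games, a fixed-step algorithm converges linearly over random digraphs satisfying the round-trip condition (2). For i.i.d. graphs and $\kappa\ge2$, its time constant $O(\kappa T)$ has the optimal order among dimension-free guarantees for gradient-based algorithms. Under rare long outages, it can be polynomially faster than every such guarantee that holds realization by realization. We have not determined whether the term $\kappa\sqrt\delta L$ is necessary for general dependent graphs, or whether the same rates are attainable without a collecting player.
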